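# Numerical Approximation of Constrained Conductivities without A-Priori Smoothness: Logarithmic Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the discretization of a conductivity that is only known to be measurable and to take its values in a prescribed compact set $K$ of symmetric positive definite matrices. We show that, on any mesh of size $h$, some piecewise constant conductivity *with values in the same set $K$* reproduces the Dirichlet solution operator in $L^2$ up to $C|\log h|^{-\theta}$. The constants depend on $K$ only through its ellipticity bounds, and the estimate persists if the state is approximated by standard finite elements.

Apart from the value of $\theta$, this rate cannot be improved for general $K$. For three orientations of one crystal in dimension three, we construct a medium whose solution operator has distance at least $c(\log M)^{-19}$ from that of every admissible medium with $M$ convex cells. As applications, we bound the resolution at which the discrepancy principle can be met, and we show that the G-closure of finitely many conductors is computable to any accuracy.

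**Keywords:** Parameter Identification, Galerkin Methods, Pointwise Constraints, Homogenization, G-Closure.

**AMS Subject Classification (2020):** 65N21, 65N15, 35B27, 49J45

## 1 Introduction

A numerical method for parameter identification searches a discrete set of parameters for one that explains the data. This can succeed only if the discrete set contains such a parameter, and so the discretization error enters the analysis alongside the noise level. In the Galerkin SQP-method of Burger and Mühlhuber [4], the stopping rule contains the approximation error of the exact parameter. They remark in [4, Section 6.1] that quantitative estimates appear to require a-priori knowledge about this parameter. Error estimates in the literature accordingly assume smoothness (cf. e.g. [9, 14]) or bounded variation (cf. e.g. [8]).

Often, however, one knows which materials may occur and nothing about their arrangement. The approximation error in the parameter norm then has no uniform bound tending to zero. The aim of this paper is to determine how well the *data* can be approximated in this situation.

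Our setup is the following. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $\mathbb M$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[\alpha,\beta]$, where $\alpha>0$. For $q\in L^\infty(\Omega;\mathbb M)$, the operator $S(q)\in\mathcal L(L^2(\Omega))$ maps $f$ to the solution of

$$-\operatorname{div}(q\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{1.1}$$

Given a nonempty compact set $K\subset\mathbb M$, the admissible set is $Q_{ad}=L^\infty(\Omega;K)$. Examples are scalar conductivities with box constraints, two-phase media and polycrystals. We write $\|\cdot\|$ for $L^2$-norms and for the corresponding operator norm. By $S_h(q)$ we denote the Galerkin solution operator in a finite-dimensional space $X_h\subset H^1_0(\Omega)$ satisfying

$$\inf_{v_h\in X_h}\|\nabla(v-v_h)\|\le c_Xh\|v\|_{H^2},\qquad\forall\,v\in H^2(\Omega)\cap H^1_0(\Omega). \tag{1.2}$$

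We shall show (Theorem 3.3) that for every $\hat q\in Q_{ad}$ and every mesh of size $h\le1/2$ there is a piecewise constant $q_h\in Q_{ad}$ with

$$\|S(\hat q)-S(q_h)\|+\|S(\hat q)-S_h(q_h)\|\le C|\log h|^{-\theta}, \tag{1.3}$$

where $C$ and $\theta>0$ are independent of $\hat q$ and of $K\subset\mathbb M$. Conversely (Theorem 4.4), for $d=3$ and

$$K=\{\operatorname{diag}(2,3,1),\ \operatorname{diag}(1,2,3),\ \operatorname{diag}(3,1,2)\} \tag{1.4}$$

there is a fixed $\hat q\in Q_{ad}$ such that

$$\|S(\hat q)-S(q)\|\ge c(\log M)^{-19} \tag{1.5}$$

whenever $q\in Q_{ad}$ is piecewise constant on $M\ge2$ convex cells. The cells may be adapted to $\hat q$ in any way. Thus a rate exists without a-priori smoothness, and in the worst case it is logarithmic.

Uniform convergence without a rate follows from the compactness theorem of homogenization (cf. [1]). Rates for discretized optimal design are known in one dimension [5]. Upscaling methods such as [7, 11] treat arbitrary measurable coefficients, but their coarse models are not required to take values in $K$. We know of no earlier rate for general $K$. The obstacle is that the set of effective tensors of mixtures, the *G-closure* of $K$, is known only in special cases (cf. [18]). Our proof needs no information about this set, and shows that it can be computed (Corollary 5.2).

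The closest lower bounds concern Tartar's square and related three-well problems for divergence-free fields [6, 21, 23]. There the energy at resolution $h$ behaves like $\exp(-|\log h|^{1/2+o(1)})$, which still decays faster than every power of $1/|\log h|$. The set (1.4) is a degenerate limit of the three-well configurations of [12, 20]. It is also related to Schulgasser's polycrystals, which attain the arithmetic mean bound [24].

We shall use Meyers' estimate [17, 13]: there are $p>2$ and $C$, depending only on $\Omega,\alpha,\beta$, such that

$$\|\nabla S(q)f\|_{L^p(\Omega)}\le C\|f\|,\qquad\forall\,q\in L^\infty(\Omega;\mathbb M). \tag{1.6}$$

We put $\mu:=\frac12-\frac1p$.

In Section 2 we construct a smooth function that almost satisfies Jensen's inequality for oscillations with a limited range of frequencies. Section 3 removes this limitation and proves (1.3). The lower bound is derived in Section 4. Applications follow in Section 5, and open questions in Section 6.

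## 2 Discretization Techniques

We regard the gradient and the flux as a single field. It satisfies linear differential constraints, while the material law becomes a pointwise constraint.

### 2.1 Compatible Fields

We identify $Y=(0,1)^d$ with the torus. In this section and in Section 3.1, integrals are taken over $Y$. Let $\mathcal B=\sum_j\mathcal B_j\partial_j$ be a first-order operator with constant real coefficients and values in $\mathbb R^N$, and let $\mathcal B(k)=\sum_jk_j\mathcal B_j$.

**Assumption 1.** There is $c_0\ge1$ such that, for all $k\in\mathbb R^d$, the nonzero singular values of $\mathcal B(k)$ lie in $[|k|/c_0,\,c_0|k|]$.

A field $\phi\in L^2(Y;\mathbb R^N)$ is called *compatible* if every Fourier coefficient $\hat\phi(k)$ belongs to the complex range of $\mathcal B(k)$. In particular, its mean is zero. Such a field can be written as $\phi=\mathcal B\psi$ with

$$\hat\psi(0)=0,\qquad |k|\,|\hat\psi(k)|\le c_0|\hat\phi(k)|. \tag{2.1}$$

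This is a special case of the framework of [10]. We need direct sums of three operators:

- the gradient, whose compatible fields are the periodic gradients;
- the divergence on skew-symmetric matrices, whose compatible fields are the solenoidal fields of mean zero;
- the divergence on vectors, whose compatible fields are all scalar functions of mean zero.

Assumption 1 holds for these sums with $c_0=\sqrt2$, regardless of the number of summands. Until the end of Section 3.1, constants depend only on $d$ and $c_0$. In particular, they do not depend on $N$.

Let $\mathcal D$ be the closure of $\{\mathcal B\psi:\psi\in C_c^\infty((0,1)^d)\}$ in $H^1_0$. For $1/r\in\mathbb N$, the *$r$-grid* is the partition of $Y$ into cubes of side $r$. A field $\phi$ is *subordinate* to this grid, or to a translate of it, if on each cube it is a rescaled element of $\mathcal D$. It then has mean zero on each cube, and Poincaré's inequality gives

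$$|\langle\phi,v\rangle|\le r\|\phi\|\,\|\nabla v\|. \tag{2.2}$$

A field subordinate to the untranslated grid belongs to $\mathcal D$.

**Lemma 2.1.** *Let $\phi\in H^1(Y)$ be compatible, with $\hat\phi(k)=0$ for $|k|<a$. Let $1/r\in\mathbb N$ and $ra\ge1$. Then there is a field $\tilde\phi$, subordinate to a translate of the $r$-grid, such that*

$$\|\tilde\phi-\phi\|\le C(ra)^{-1/3}\|\phi\|,\qquad\|\nabla\tilde\phi\|\le C\|\nabla\phi\|.$$

*Proof.* Put $\rho=\frac14(ra)^{-2/3}$. Take a smooth $r$-periodic cut-off function $\chi$ that vanishes near the faces of the grid, equals one at distance at least $\rho r$ from them, and satisfies $|\nabla^i\chi|\le C(\rho r)^{-i}$ for $i=1,2$. By averaging over translations, we can place the grid so that $\|(1-\chi)\phi\|^2\le C\rho\|\phi\|^2$. With $\psi$ from (2.1), set

$$\tilde\phi=\mathcal B(\chi\psi)=\chi\phi+\mathcal B(\nabla\chi)\psi .$$

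The last term has norm at most $C(\rho ra)^{-1}\|\phi\|$, which proves the first estimate. The second follows from $(\rho r)^{-1}\le4a$ and $a\|\nabla\psi\|+a^2\|\psi\|\le C\|\nabla\phi\|$. □

### 2.2 Relaxation at Finite Resolution

Fix a 1-Lipschitz function $W:\mathbb R^N\to[0,1]$ and $0<\epsilon\le\frac12$. We use the parameters

$$\sigma=\frac{\epsilon}{\sqrt N},\qquad n=\lceil N^2\epsilon^{-7}\rceil,\qquad L=\lceil\epsilon^{-2}\rceil,\qquad\Lambda=\lceil(\epsilon\sigma)^{-3}\rceil,\qquad s=n^{-4}\Lambda^{-2L}, \tag{2.3}$$

and $\gamma_j=(s/2)^j$. For $j\ge0$ define

$$W_j(z):=\min_{\phi\in\mathcal D}\Big\{\int W(z+\phi)+\epsilon\|\phi\|^2+\gamma_j^2\|\nabla\phi\|^2\Big\}. \tag{2.4}$$

The minimum exists by Rellich's theorem. Each $W_j$ is 1-Lipschitz, and $0\le W_{j+1}\le W_j\le W$. These functions play the role of the iterated envelopes of Kohn and Strang [15], with general fields in place of laminates.

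**Lemma 2.2.** *Let $Z\in H^1(Y)$, $1/r\in\mathbb N$ and $j\ge0$. Then there is a field $\phi'$ subordinate to the $r$-grid such that $\epsilon\|\phi'\|^2\le1$ and*

$$\int W(Z+\phi')+\epsilon\|\phi'\|^2+\gamma_j^2r^2\|\nabla\phi'\|^2\le\int W_j(Z)+2r\|\nabla Z\|.$$

*Proof.* Let $\bar Z$ be the field of cube averages of $Z$. On each cube, insert a rescaled minimizer of (2.4) for the value of $\bar Z$ there. With $\bar Z$ in place of $Z$, the left-hand side equals $\int W_j(\bar Z)$, which is at most one. Since $W$ and $W_j$ are 1-Lipschitz and $\|Z-\bar Z\|\le r\|\nabla Z\|$, the assertion follows. □

We have no pointwise control of an individual difference $W_j-W_{j+1}$, but the sum of these differences is at most one. Therefore we work with the average

$$V:=\frac1n\sum_{j=0}^{n-1}W_j,\qquad W_n\le V\le W.$$

**Lemma 2.3.** *For all $z\in\mathbb R^N$ and all compatible $\phi\in H^1(Y)$,*

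$$\int V(z+\phi)-V(z)\ge-C\Big(\epsilon\|\phi\|^2+n^7s^2\|\nabla\phi\|^2+\frac1n\Big). \tag{2.5}$$

*Proof.* First let $\phi\in\mathcal D$. Apply Lemma 2.2 to $Z=z+\phi$ with $r=s$, and use $\phi+\phi'$ as a competitor for $W_{j+1}(z)$. By (2.2) and the definition of $\gamma_j$,

$$2\epsilon|\langle\phi,\phi'\rangle|\le2s\|\nabla\phi\|,\qquad\gamma_{j+1}^2\|\nabla(\phi+\phi')\|^2\le s^2\|\nabla\phi\|^2+\gamma_j^2s^2\|\nabla\phi'\|^2 .$$

Hence

$$W_{j+1}(z)\le\int W_j(z+\phi)+\epsilon\|\phi\|^2+s^2\|\nabla\phi\|^2+4s\|\nabla\phi\|.$$

We average over $j=0,\dots,n-1$. Using $W_0-W_n\le1$ and $4s\|\nabla\phi\|\le n^{-1}+4ns^2\|\nabla\phi\|^2$, we obtain

$$V(z)\le\int V(z+\phi)+\epsilon\|\phi\|^2+5ns^2\|\nabla\phi\|^2+\frac2n. \tag{2.6}$$

For a general compatible $\phi$, apply Lemma 2.1 to $\phi(n^3\cdot)$ with $r=1$ and $a=n^3$. This yields $\tilde\phi\in\mathcal D$ within distance $C\|\phi\|/n$ of a translate of $\phi(n^3\cdot)$, with $\|\nabla\tilde\phi\|\le Cn^3\|\nabla\phi\|$. The translate has the same distribution as $\phi$. Now (2.5) follows from (2.6) for $\tilde\phi$, because $V$ is 1-Lipschitz and $\|\phi\|/n\le\epsilon\|\phi\|^2+1/n$. □

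### 2.3 Removal of the Additive Error

A measurable field can oscillate on infinitely many scales, and the term $1/n$ in (2.5) cannot be summed over them. We remove it in two steps. We first mollify $V$, as in Krylov's treatment of Bellman equations [16]. We then amplify a weak oscillation by superposing random translates of it, which introduces no finer scales.

Let $\bar V(z)=\mathbb E\,V(z+\sigma X)$, where $X$ is a standard Gaussian vector in $\mathbb R^N$. By averaging, $\bar V$ also satisfies (2.5). Moreover,

$$|\bar V-V|\le\epsilon,\qquad|D\bar V|\le1,\qquad|D^2\bar V|\le\sigma^{-1},\qquad|D^3\bar V|\le2\sigma^{-2} \tag{2.7}$$

in the norms of multilinear forms. The last two bounds follow by placing one derivative on $V$ and the others on the Gaussian density.

**Proposition 2.4.** *For all $z\in\mathbb R^N$ and all compatible $\phi\in H^1(Y)$,*

$$\int\bar V(z+\phi)-\bar V(z)\ge-C\big(\epsilon\|\phi\|^2+n^7s^2\|\nabla\phi\|^2\big). \tag{2.8}$$

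*Proof.* Let $\phi\ne0$, and denote the left-hand side by $g(z)$. Since $\phi$ has mean zero, Taylor's formula and (2.7) give $|Dg|\le\sigma^{-2}\|\phi\|^2$.

Let $y_1,y_2,\dots$ be independent and uniformly distributed in $Y$, and put $\Phi_j(x)=\sum_{i=1}^j\phi(x+y_i)$. Every realization of $\Phi_j$ is compatible. For fixed $x$, the summands are independent and have the distribution of $\phi$. Therefore

$$\mathbb E\|\Phi_j\|^2=j\|\phi\|^2,\qquad\mathbb E\|\nabla\Phi_j\|^2=j\|\nabla\phi\|^2,$$

and for $J\ge1$,

$$\mathbb E\int\bar V(z+\Phi_J)-\bar V(z)=\sum_{j=0}^{J-1}\mathbb E\int g(z+\Phi_j)\le Jg(z)+J\sigma^{-2}\sqrt{J-1}\,\|\phi\|^3 .$$

Bounding the left-hand side from below by (2.5) and dividing by $J$, we find

$$g(z)\ge-C\Big(\epsilon\|\phi\|^2+n^7s^2\|\nabla\phi\|^2+\frac1{nJ}\Big)-\sigma^{-2}\sqrt{J-1}\,\|\phi\|^3 .$$

Choose $J=\lceil\epsilon^2\sigma^4/\|\phi\|^2\rceil$. Then $\sigma^{-2}\sqrt{J-1}\,\|\phi\|\le\epsilon$. Since $n\ge\epsilon^{-3}\sigma^{-4}$, we also have $1/(nJ)\le\epsilon\|\phi\|^2$. □

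## 3 Convergence Analysis

### 3.1 Approximation of Constrained Fields

Because of its gradient term, (2.8) is useful only for a bounded range of frequencies. We therefore split an arbitrary field into well separated frequency blocks and apply (2.8) locally to each block.

**Assumption 2.** The field $Z\in L^2(Y;\mathbb R^N)$ satisfies $\|Z\|\le c_0$. For some $R\in\mathbb N$, the coefficient $\hat Z(k)$ belongs to the range of $\mathcal B(k)$ whenever $|k|\ge R$.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold. Then there is an integer $b_0\in[R,R\Lambda^{2L}]$ such that the part $Z_0$ of $Z$ with frequencies $|k|<b_0$ satisfies*

$$\int W_n(Z_0)\le\int W(Z)+C\epsilon .$$

*Proof.* Consider the shells $R\Lambda^{2i}\le|k|<R\Lambda^{2i+2}$, $i\ge0$. For some $i_0\in\{0,\dots,L-1\}$, the shells with $i\equiv i_0\pmod L$ contribute at most $c_0^2/L$ to $\|Z\|^2$. We discard them. Put $b_j=R\Lambda^{2(i_0+jL)}$. For $j\ge1$, let $\phi_j$ be the part of $Z$ with frequencies

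$$\Lambda^2b_{j-1}\le|k|<b_j,$$

and let $Z_j=Z_{j-1}+\phi_j$. The fields $\phi_j$ are compatible and mutually orthogonal. The limit $Z_\infty$ of the $Z_j$ satisfies $\|Z_\infty-Z\|\le C\epsilon$.

Fix $j\ge1$ and put $r_j=1/(\Lambda b_{j-1})$. Lemma 2.1 with $a=\Lambda^2b_{j-1}$ gives $\tilde\phi_j$, subordinate to a translated $r_j$-grid, with

$$\|\tilde\phi_j-\phi_j\|\le C\epsilon\sigma\|\phi_j\|,\qquad r_j\|\nabla\tilde\phi_j\|\le C\Lambda^{2L}\|\phi_j\|. \tag{3.1}$$

Let $\bar Z$ be the field of averages of $Z_{j-1}$ on this grid, and define

$$\mathcal E(z,y):=\bar V(z+y)-\bar V(z)-D\bar V(z)y .$$

We apply (2.8), rescaled, on each cube. Since $\tilde\phi_j$ has mean zero there and $n^7s^2\Lambda^{4L}=1/n\le\epsilon$, we obtain

$$\int\mathcal E(\bar Z,\tilde\phi_j)\ge-C\big(\epsilon\|\tilde\phi_j\|^2+n^7s^2r_j^2\|\nabla\tilde\phi_j\|^2\big)\ge-C\epsilon\|\phi_j\|^2 .$$

By (2.7), $|D_z\mathcal E|\le2|y|/\sigma$ and $|D_y\mathcal E|\le|y|/\sigma$. Thus (3.1) and Poincaré's inequality imply

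$$\int\mathcal E(Z_{j-1},\phi_j)\ge-C\epsilon\|\phi_j\|^2-C\sigma^{-1}r_j\|\nabla Z_{j-1}\|\,\|\phi_j\| .$$

Since $\phi_j$ has no frequencies below $1/r_j$, the linear term satisfies

$$\Big|\int D\bar V(Z_{j-1})\phi_j\Big|\le r_j\big\|\nabla[D\bar V(Z_{j-1})]\big\|\,\|\phi_j\|\le\sigma^{-1}r_j\|\nabla Z_{j-1}\|\,\|\phi_j\| .$$

Consequently,

$$\int\bar V(Z_j)-\int\bar V(Z_{j-1})\ge-C\epsilon\|\phi_j\|^2-C\sigma^{-1}r_j\|\nabla Z_{j-1}\|\,\|\phi_j\|. \tag{3.2}$$

The $b_j$ grow geometrically, so

$$\sum_{j\ge1}r_j^2\|\nabla Z_{j-1}\|^2\le\frac C{\Lambda^2}\sum_k|\hat Z(k)|^2\sum_{j:\,b_{j-1}>|k|}\frac{|k|^2}{b_{j-1}^2}\le\frac C{\Lambda^2}.$$

We sum (3.2), using the Cauchy-Schwarz inequality and $1/(\sigma\Lambda)\le\epsilon$. This gives $\int\bar V(Z_0)\le\int\bar V(Z_\infty)+C\epsilon$. The assertion follows from (2.7) and $W_n\le V\le W$. □

For a field of mean zero we write $\|\phi\|_{-1}=\sup_v\langle\phi,v\rangle/\|\nabla v\|$, where $v$ is periodic.

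**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le\frac12$. Let $\mathcal C\subset\mathbb R^N$ be a closed set with*

$$\operatorname{dist}(0,\mathcal C)\le c_0,\qquad\|\operatorname{dist}(Z,\mathcal C)\|\le c_0\epsilon .$$

*There are constants $C,C_1$, depending only on $d$ and $c_0$, with the following property. If $1/H$ is an integer and*

$$1/H\ge R\exp(C_1N^3\epsilon^{-10}), \tag{3.3}$$

*then there are a compatible field $\phi$ and a field $Z_H:Y\to\mathcal C$, constant on the cubes of the $H$-grid, such that*

$$\|\phi\|\le C,\qquad\|\phi\|_{-1}\le\frac CR,\qquad\|Z+\phi-Z_H\|_{L^t}\le C\epsilon^{\frac1t-\frac12}\quad(1\le t\le2). \tag{3.4}$$

*Proof.* Take $W=\min\{1,\operatorname{dist}(\cdot,\mathcal C)\}$. Lemma 3.1 gives $\int W_n(Z_0)\le C\epsilon$, and we have $\|\nabla Z_0\|\le Cb_0$. Apply Lemma 2.2 to $Z_0$ with $j=n$ and $r=1/(nb_0)$. The field $Z'=Z_0+\phi'$ satisfies

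$$\int W(Z')\le C\epsilon,\qquad\|Z'\|\le C,\qquad\|\nabla Z'\|\le\frac{Cnb_0}{\gamma_n}.$$

The field $\phi:=Z'-Z=\phi'-(Z-Z_0)$ is compatible and bounded in $L^2$. The second estimate in (3.4) follows from (2.2) and $b_0\ge R$. By (2.3),

$$\log\frac{n\Lambda^{2L}}{\gamma_n}\le CnL\log\frac N\epsilon\le CN^3\epsilon^{-10}.$$

Hence (3.3) implies $H\|\nabla Z'\|\le\epsilon$ if $C_1$ is large enough.

Let $\bar Z'$ be the field of averages of $Z'$ on the $H$-grid. On each cube, let $Z_H$ be a point of $\mathcal C$ nearest to $\bar Z'$. Then

$$F:=|Z'-Z_H|\le\operatorname{dist}(Z',\mathcal C)+2|Z'-\bar Z'|,$$

so that $\|F\|\le C$ and $\int\min\{1,F\}\le C\epsilon$. On $\{F\le1\}$, the $L^2$-norm of $F$ is at most $C\epsilon^{1/2}$. The set $\{F>1\}$ has measure at most $C\epsilon$, and Hölder's inequality on this set completes the proof. □

### 3.2 Error Estimate for the State Equation

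We now return to (1.1). From (1.6), Hölder's inequality and the energy estimate we have

$$\|\nabla S(q)f\|_{L^2(G)}\le C|G|^\mu\|f\|,\qquad\|\nabla(S(q)f-S(q')f)\|\le C|\{q\ne q'\}|^\mu\|f\| \tag{3.5}$$

for measurable $G\subset\Omega$ and $q,q'\in L^\infty(\Omega;\mathbb M)$. By Minkowski's inequality, (1.6) and (3.5) hold with the same constants for vectors of sources.

For small $b>0$, let $\zeta_b$ be a smooth cut-off function that vanishes within distance $b$ of $\partial\Omega$, equals one at distance at least $3b$, and satisfies $|\nabla^i\zeta_b|\le Cb^{-i}$ for $i=1,2$. The part of $\Omega$ where $\zeta_b\neq1$ has measure at most $Cb$.

**Theorem 3.3 (Convergence rate).** *Let $\theta=\mu/(12d)$. Let $K\subset\mathbb M$ be nonempty and compact, let $\hat q\in Q_{ad}$, and let $\mathcal T_h$ be a finite partition of $\Omega$ into measurable cells of diameter at most $h\le\frac12$. Then there is $q_h\in Q_{ad}$, constant on each cell, such that*

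$$\|S(\hat q)-S(q_h)\|\le C|\log h|^{-\theta},$$

*where $C$ depends only on $\Omega,\alpha,\beta$. If (1.2) holds, the same estimate is true for $\|S(\hat q)-S_h(q_h)\|$, with $C$ depending also on $c_X$.*

*Proof.* We may assume that $\overline\Omega\subset(0,1)^d$ and that $h$ is small. Put

$$\frac1H=\lfloor h^{-1/2}\rfloor,\qquad\epsilon=C_2|\log h|^{-1/12},\qquad m=\lceil\epsilon^{-\mu}\rceil,\qquad b=\epsilon^{1/\mu},\qquad R=\Big\lceil\frac1{\epsilon b}\Big\rceil,$$

where $C_2$ is fixed below.

*Step 1: a parameter on the $H$-grid.* Let $e_1,\dots,e_m$ be the first orthonormal Dirichlet eigenfunctions of the Laplacian. Set

$$f=m^{-1/2}(e_1,\dots,e_m),\qquad U=S(\hat q)f,\qquad\Sigma=\hat q\nabla U .$$

We extend $U$ and $\Sigma$ by zero to $Y$. Then $(\nabla U,\Sigma)$ has norm at most $C$ and takes its values in the closed set

$$\mathcal C=\{(\xi,A\xi):\ \xi\in\mathbb R^{d\times m},\ A\in K\}\subset\mathbb R^N,\qquad N=2dm .$$

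Let $\Sigma^\sharp$ be the orthogonal projection of $\Sigma$ onto the gradient fields with frequencies $|k|\ge R$. Since $\|(1-\zeta_b)\Sigma\|\le Cb^\mu$ and $\|\operatorname{div}(\zeta_b\Sigma)\|\le C/b$, we have

$$\|\Sigma^\sharp\|\le C\Big(b^\mu+\frac1{bR}\Big)\le C\epsilon .$$

Thus Theorem 3.2 applies to $Z=(\nabla U,\Sigma-\Sigma^\sharp)$, with $c_0$ depending only on $\Omega,\alpha,\beta$. Because $N\le C\epsilon^{-1/2}$, the right-hand side of (3.3) is at most $\exp(C\epsilon^{-12})$. Hence (3.3) holds if $C_2$ is large enough.

We obtain $\phi=(\nabla w,\Theta)$, where $w$ has mean zero and

$$\operatorname{div}\Theta=0,\qquad\|\nabla w\|\le C,\qquad\|w\|\le C/R .$$

We also obtain $Z_H=(\xi_H,q_H\xi_H)$, where $q_H:Y\to K$ is constant on the cubes of the $H$-grid. Let $p'$ be the exponent conjugate to $p$. By (3.4) with $t=p'$, the residual

$$\mathcal R:=\Sigma+\Theta-q_H\nabla(U+w)$$

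satisfies $\|\mathcal R\|_{L^{p'}}\le C\epsilon^\mu$.

*Step 2: comparison of the solution operators.* Let $g\in L^2(\Omega)^m$ with $\|g\|=1$, and let $P=S(q_H)g$. Since $\Theta$ is solenoidal,

$$\langle S(q_H)f-U,g\rangle=\int_\Omega(\Sigma-q_H\nabla U):\nabla P=\int_\Omega\mathcal R:\nabla P+\int_\Omega q_H\nabla w:\nabla P .$$

The first term on the right is bounded by $C\epsilon^\mu$, by (1.6). In the second we split $w=\zeta_bw+(1-\zeta_b)w$. By (3.5), its absolute value is at most

$$|\langle\zeta_bw,g\rangle|+C\big(\|\nabla w\|+b^{-1}\|w\|\big)b^\mu\le C\epsilon .$$

Therefore $\|S(q_H)f-S(\hat q)f\|\le C\epsilon^\mu$. It follows that $S(q_H)-S(\hat q)$ has norm at most $C\sqrt m\,\epsilon^\mu$ on the span of $e_1,\dots,e_m$. On the orthogonal complement, both operators have norm at most $Cm^{-1/d}$, since the remaining eigenvalues are at least $cm^{2/d}$. Hence

$$\|S(q_H)-S(\hat q)\|\le C\epsilon^{\mu/d}\le C|\log h|^{-\theta}. \tag{3.6}$$

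*Step 3: transfer to the given mesh.* On each cell of $\mathcal T_h$, let $q_h$ be one of the values that $q_H$ takes there. The two parameters differ only within distance $h\le H^2$ of the faces of the $H$-grid, that is, on a set of measure at most $CH$. By (3.5), for every $f\in L^2(\Omega)$ with $\|f\|=1$,

$$\|\nabla(S(q_h)f-S(q_H)f)\|\le CH^\mu .$$

Together with (3.6), this proves the first assertion.

*Step 4: discretization of the state.* Let $\tilde q$ be a mollification of $q_H$ with radius $\ell=H^{3/2}$, and put $\tilde u=S(\tilde q)f$. Then $|\nabla\tilde q|\le C/\ell$ and $|\{\tilde q\ne q_h\}|\le CH^{1/2}$. Interior $H^2$-regularity, (1.6) and Hardy's inequality in $W^{1,p}_0(\Omega)$ give

$$\|\zeta_\ell\tilde u\|_{H^2}\le C/\ell,\qquad\|\nabla((1-\zeta_\ell)\tilde u)\|\le C\ell^\mu .$$

By (3.5) and (1.2),

$$\inf_{v_h\in X_h}\|\nabla(S(q_h)f-v_h)\|\le C\big(H^{\mu/2}+\ell^\mu+h/\ell\big)\le CH^{\mu/2}.$$

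Céa's lemma now proves the second assertion. □

**Remark 1.** For a fixed rough coefficient, the finite element method can converge arbitrarily slowly [2]. Theorem 3.3 shows that a uniform $L^2$-rate is recovered by a suitable assignment of the admissible materials to the cells. The parameter $q_h$ need not be close to $\hat q$ in $L^1(\Omega)$.

## 4 A Lower Bound for Three Materials

In this section $d=3$, $\alpha=1$, $\beta=3$, and $K$ is given by (1.4). Its elements are $A_i=2I+\operatorname{diag}(v_i)$, where

$$v_1=(0,1,-1),\qquad v_2=(-1,0,1),\qquad v_3=(1,-1,0).$$

We write $q=2I+\operatorname{diag}(a)$ with $a(x)\in\{v_1,v_2,v_3\}$.

We use the following standard facts on H-convergence (cf. [1, 22]). The set $L^\infty(\Omega;\mathbb M)$ is compact and metrizable, and H-convergence is local. By Rellich's theorem, it implies convergence of $S(q)$ in the operator norm. The set $\mathcal G(K)$ of constant H-limits of $K$-valued sequences does not depend on the domain. It is the closure of the set of effective tensors of periodic $K$-valued media, and it is stable under lamination.

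**Lemma 4.1.** *We have $2I\in\mathcal G(K)$.*

*Proof.* Fix $t\in(0,1)$. Starting from $A_1$, laminate the current diagonal tensor with a fraction $t$ of $A_i$, with layers normal to the $i$-th axis, for $i=1,2,3,1,\dots$. In step $i$, the $i$-th diagonal entry is replaced by a weighted harmonic mean and the other two by arithmetic means.

Let $2+y$ be the $i$-th diagonal entry. Step $i$ does not increase $|y|$, since $(A_i)_{ii}=2$. The next two steps together map $y$ to $(1-t)^2y\pm t^2$. Along these cycles we therefore have $\limsup|y|\le t/(2-t)$. A single step changes $y$ by $\mathcal O(t)$, so every limit point of the tensors is within $\mathcal O(t)$ of $2I$. Now let $t\to0$. □

### 4.1 Rigidity of the Three Wells

The construction above uses a number of scales that grows like a power of the inverse accuracy. The next result shows that every arrangement of the three materials needs this many. Its proof combines dyadic expansions, as in [19, 20], with products of positive parts, as in [25]. The additional ingredient is the inequality (4.4), which makes the errors accumulate only additively over the scales.

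**Proposition 4.2.** *Let $a:(0,1)^3\to\{v_1,v_2,v_3\}$ have total variation at most $M$, where $M\ge2$, and let $|\int a|\le1$. Suppose that*

$$\Big|\int a_i\,\partial_i\varphi\Big|\le\eta\|\nabla\varphi\|,\qquad\forall\,\varphi\in H^1_0((0,1)^3),\quad i=1,2,3. \tag{4.1}$$

*Then $\eta\ge c(\log M)^{-9/2}$ with an absolute constant $c>0$.*

*Proof.* We may assume $0<\eta\le1$.

*Step 1: geometry of the wells.* Let $\Pi=\{y\in\mathbb R^3:y_1+y_2+y_3=0\}$, and let $\Gamma\subset\Pi$ be the union of the three rays $[0,\infty)v_i$. Every $y\in\Pi$ has the form $\lambda v_i+\lambda'v_j$ with $i\ne j$ and $\lambda,\lambda'\ge0$. For such a point,

$$c\min\{\lambda,\lambda'\}\le\operatorname{dist}(y,\Gamma)\le\sqrt2\min\{\lambda,\lambda'\}. \tag{4.2}$$

With $x_\pm=\max\{\pm x,0\}$, define

$$\Psi(y)=(y_1)_-(y_2)_++(y_2)_-(y_3)_++(y_3)_-(y_1)_+ .$$

This function vanishes on $\Gamma$. At $\lambda v_i+\lambda'v_j$, one of its terms equals $\lambda\lambda'$. Hence

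$$\operatorname{dist}(y,\Gamma)^2\le2\Psi(y),\qquad\forall\,y\in\Pi. \tag{4.3}$$

Moreover, $\Psi$ is convex along each direction $v_i$. By cyclic symmetry it suffices to check the first term. Along $v_1$ and $v_2$, one of its factors is constant. Along $v_3$, both factors are nonnegative, convex and nonincreasing.

We also claim that for $y^+,y^-\in\Pi$ with midpoint $y$,

$$|y^+|+|y^-|-2|y|\le C\big(\operatorname{dist}(y^+,\Gamma)+\operatorname{dist}(y^-,\Gamma)+\operatorname{dist}(y,\Gamma)\big). \tag{4.4}$$

By Lipschitz continuity, it suffices to prove this for $y^\pm\in\Gamma$. If both points lie on the same ray, the left-hand side vanishes. If $y^+=\lambda v_i$ and $y^-=\lambda'v_j$ with $i\neq j$, it is at most $2\sqrt2\min\{\lambda,\lambda'\}$, and (4.2) applies to the midpoint.

*Step 2: dyadic increments.* Bisect all boxes repeatedly, starting from the unit cube and using the coordinate directions $1,2,3,1,\dots$. Let $X_j$ be the field of box averages of $a$ after $j$ bisections. It takes its values in $\Pi$. The increment $X_j-X_{j-1}$ has opposite constant values on the two halves of each box of generation $j-1$.

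Suppose that the $j$-th bisection is in direction $i$, and let $g$ be the $i$-th component of this increment. On each box, $g$ is the $x_i$-derivative of a tent function that vanishes on the two faces normal to the $i$-th axis. We cut this function off in the other two variables, in a layer of relative width $\rho\le\frac14$. The resulting function $\varphi\in H^1_0$ satisfies

$$\|\partial_i\varphi-g\|_{L^1}\le C\rho\|g\|,\qquad\|\nabla\varphi\|\le C\rho^{-1/2}\|g\| .$$

Since $|a_i|\le1$, condition (4.1) gives

$$\|g\|^2=\int a_ig\le C(\rho+\eta\rho^{-1/2})\|g\|.$$

With $\rho=\frac14\eta^{2/3}$ we obtain $\|g\|\le C\eta^{2/3}$.

The vectors in $\Pi$ with vanishing $i$-th component are the multiples of $v_i$. Thus $X_j-X_{j-1}$ differs from its orthogonal projection onto $\mathbb Rv_i$ by at most $C\eta^{2/3}$ in $L^2$. As $\Psi$ is convex along $v_i$ and Lipschitz on bounded sets,

$$\int\Psi(X_{j-1})\le\int\Psi(X_j)+C\eta^{2/3}. \tag{4.5}$$

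*Step 3: summation.* Let $n\in\mathbb N$. Poincaré's inequality in $BV$ gives $\|a-X_{3n}\|_{L^1}\le C2^{-n}M$. Since $\Psi(a)=0$, it follows from (4.5) that

$$\int\Psi(X_j)\le\kappa:=C\big(2^{-n}M+n\eta^{2/3}\big),\qquad0\le j\le3n .$$

By (4.3) and (4.4), $\int|X_j|\le\int|X_{j-1}|+C\kappa^{1/2}$ for $1\le j\le 3n$. Since $|a|=\sqrt2$ and $|X_0|\le1$, we arrive at

$$\sqrt2-1\le C2^{-n}M+Cn\big(2^{-n}M+n\eta^{2/3}\big)^{1/2}.$$

Choose $n\le C\log M$ such that $n^22^{-n}M$ is smaller than a suitable absolute constant. Then $n^3\eta^{2/3}\ge c$, which is the assertion. □

### 4.2 Lower Bound for the Solution Operator

**Lemma 4.3.** *For every open ball $\omega\subset\Omega$ there is $c_\omega>0$ with the following property. If $q_0\in L^\infty(\Omega;\mathbb M)$ equals $2I$ on $\omega$, and $q\in Q_{ad}$ has total variation at most $M$, where $M\ge2$, then*

$$\|S(q_0)-S(q)\|\ge c_\omega(\log M)^{-18}.$$

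*Proof.* Suppose that $\|S(q_0)-S(q)\|\le D$. We may assume that $D>0$ is small, depending on $\omega$. For $u\in C_c^\infty(\omega)$ put $f=-2\Delta u$, so that $S(q_0)f=u$. The function $w=S(q)f-u$ satisfies

$$\int q\nabla w\cdot\nabla\varphi=-\int\operatorname{diag}(a)\nabla u\cdot\nabla\varphi,\qquad\forall\,\varphi\in H^1_0(\Omega). \tag{4.6}$$

We have $\langle f,w\rangle=\int q\nabla(u+w)\cdot\nabla w$. Using (4.6) with $\varphi=u$, and $q\ge I$, we obtain

$$\|\nabla w\|^2-\int\operatorname{diag}(a)\nabla u\cdot\nabla u\le\langle f,w\rangle\le4D\|\Delta u\|^2. \tag{4.7}$$

Let $\zeta\in C_c^\infty(\omega)$ and $k=D^{-1/4}$. Adding (4.7) for $u=k^{-1}\zeta\cos(kx_i)$ and $u=k^{-1}\zeta\sin(kx_i)$ gives

$$-\int\zeta^2a_i\le C_\zeta(Dk^2+k^{-2})\le C_\zeta D^{1/2},\qquad i=1,2,3.$$

Since $a_1+a_2+a_3=0$, the same bound holds for the absolute values. Every $\varphi\in C_c^\infty(\omega)$ is a difference of two such squares, because $4\varphi=(\zeta+\varphi)^2-(\zeta-\varphi)^2$ if $\zeta=1$ on its support. Consequently,

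$$\Big|\int\varphi\,a\Big|\le C_\varphi D^{1/2},\qquad\forall\,\varphi\in C_c^\infty(\omega). \tag{4.8}$$

Fix an axis-parallel cube $Y_0$ with closure in $\omega$. Apply (4.8) to a fixed $\varphi$ within $L^1$-distance $\frac12$ of $|Y_0|^{-1}1_{Y_0}$. For small $D$, this shows that the mean of $a$ over $Y_0$ has length at most one.

Next fix $u\in C_c^\infty(\omega)$ with $u=x_i$ on $Y_0$. By (4.7) and (4.8), $\|\nabla w\|^2\le CD^{1/2}$. Thus (4.6) yields (4.1) on the rescaled cube $Y_0$, with $\eta=CD^{1/4}$. Proposition 4.2 completes the proof. □

**Theorem 4.4 (Lower bound).** *Let $d=3$ and let $K$ be given by (1.4). There are $\hat q\in Q_{ad}$ and $c>0$ such that, for every $M\ge2$,*

$$\|S(\hat q)-S(q)\|\ge c(\log M)^{-19}$$

*holds for all $q\in Q_{ad}$ of total variation at most $M$. It also holds for all $q\in Q_{ad}$ that are piecewise constant on at most $M$ cells, each of which is the intersection of $\Omega$ with a convex set.*

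*Proof.* Choose disjoint balls $\omega_1,\omega_2,\dots$ in $\Omega$, with constants $c_j$ from Lemma 4.3. Choose an increasing sequence $M_j\to\infty$ with $M_1\ge2$ and $\log M_j\ge2/c_j$.

By Lemma 4.1, there is a $K$-valued sequence on $\omega_j$ that H-converges to $2I$. The change in the solution operator caused by replacing its elements with $2I$ tends to zero, uniformly with respect to the coefficient outside $\omega_j$. Indeed, take any sequence of exterior coefficients. By compactness and locality, the two resulting sequences on $\Omega$ have the same H-limit along a subsequence.

We may therefore define $\hat q$ on $\omega_j$ so that this change is at most $\frac12c_j(\log M_{j+1})^{-18}$, whatever the exterior coefficient. Outside the balls we put $\hat q=A_1$. If $q$ has total variation at most $M\in[M_j,M_{j+1}]$, then Lemma 4.3 gives

$$\|S(\hat q)-S(q)\|\ge\tfrac12c_j(\log M)^{-18}\ge(\log M)^{-19}.$$

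The range $2\le M<M_1$ is covered by decreasing $c$. Finally, a convex subset of a cube containing $\Omega$ has surface area at most that of the cube. A parameter with $M$ convex cells therefore has total variation at most $CM$, which proves the last assertion. □

## 5 Applications

### 5.1 The Discrepancy Principle

An iteration that is stopped by the discrepancy principle, as in [4], needs a discretization on which a residual of the size of the noise can be reached. Our estimates bound the required resolution from both sides.

**Corollary 5.1.** *Let $\tau>1$ and $0<\delta\le1$. Let $S^\delta\in\mathcal L(L^2(\Omega))$ satisfy $\|S^\delta-S(\hat q)\|\le\delta$ for some $\hat q\in Q_{ad}$.*

*(i) Under the assumptions of Theorem 3.3, including (1.2), there is a constant $C$ independent of $K$ and $\hat q$ such that, for*

$$h\le\exp(-C\delta^{-1/\theta}),$$

*some $q_h\in Q_{ad}$ that is piecewise constant on $\mathcal T_h$ satisfies $\|S_h(q_h)-S^\delta\|\le\tau\delta$ and $\|S(q_h)-S^\delta\|\le\tau\delta$.*

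*(ii) For $K$ and $\hat q$ from Theorem 4.4, every $q\in Q_{ad}$ with $M\ge2$ convex cells and $\|S(q)-S^\delta\|\le\tau\delta$ satisfies*

$$M\ge\exp(c\,\delta^{-1/19}).$$

*Proof.* Both statements follow from the triangle inequality, together with Theorems 3.3 and 4.4, respectively. □

The proof of (i) also covers finitely many sources with any bounded linear observation of the states in $L^2(\Omega)$. Statement (ii) concerns observations of the whole operator, with the state equation solved exactly.

### 5.2 Computation of G-Closures

Let $d\ge2$ and $K=\{A_1,\dots,A_\ell\}\subset\mathbb M$. A periodic measurable $q:Y\to K$ has a vector $\vartheta(q)\in\mathbb R^\ell$ of volume fractions and an effective tensor

$$q^*=\int_YqP_q,$$

where $P_q-I$ is a periodic gradient and $\operatorname{div}(qP_q)=0$. Let $\mathcal G$ be the closure of the set of all pairs $(\vartheta(q),q^*)$. For an integer $1/H\ge2$, let $\mathcal G_H$ be the finite subset generated by the media that are constant on the cubes of the $H$-grid.

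**Corollary 5.2.** *There are $C,\theta'>0$, depending only on $d,\ell,\alpha,\beta$, such that the Hausdorff distance satisfies*

$$\operatorname{dist}_{\mathcal H}(\mathcal G,\mathcal G_H)\le C|\log H|^{-\theta'}.$$

*For $d=3$ and the set (1.4), this distance is at least $c|\log H|^{-9}$.*

*Proof.* Given $q$, let $\varrho:Y\to\mathbb R^\ell$ be the vector of the indicator functions of its phases. Apply Theorem 3.2 with $R=1$ to

$$Z=(P_q,\,qP_q,\,\varrho),\qquad\mathcal C=\{(\xi,A_i\xi,\mathbf e_i):\ \xi\in\mathbb R^{d\times d},\ 1\le i\le\ell\},$$

where $\mathbf e_i$ are the unit vectors of $\mathbb R^\ell$. For small $H$, condition (3.3) holds with $\epsilon=C|\log H|^{-1/10}$. The third component of $Z_H$ defines a medium $q_H$ on the $H$-grid.

The field $Z+\phi=(\xi',\Sigma',\varrho')$ has mean $(I,q^*,\vartheta(q))$. Thus (3.4) with $t=1$ gives $|\vartheta(q)-\vartheta(q_H)|\le C\epsilon^{1/2}$. Since $\xi'-I$ is a periodic gradient and $\Sigma'$ is solenoidal,

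$$q^*-q_H^*=\int_YP_{q_H}^T(\Sigma'-q_H\xi').$$

The interior form of Meyers' estimate [17] bounds $P_{q_H}$ in $L^{p_0}$ for some $p_0=p_0(d,\alpha,\beta)>2$. Hence (3.4) gives $|q^*-q_H^*|\le C\epsilon^{1/2-1/p_0}$, which proves the upper bound.

For the lower bound, let $q=2I+\operatorname{diag}(a)$ be a $K$-valued medium on the $H$-grid, and put $D=|q^*-2I|$. Its correctors $\chi_i$ satisfy

$$q^*_{ii}=2+\int_Ya_i-\int_Yq\nabla\chi_i\cdot\nabla\chi_i .$$

Summation over $i$ gives $\sum_i\|\nabla\chi_i\|^2\le CD$, and then $|\int_Ya|\le CD$. The corrector equations imply (4.1) with $\eta=CD^{1/2}$. The total variation of $a$ is at most $C/H$, so Proposition 4.2 yields $D\ge c|\log H|^{-9}$. By Lemma 4.1, $2I$ is the second component of a point of $\mathcal G$. □

For fixed $d,\ell,\alpha,\beta$, this gives a terminating algorithm that approximates the G-closure of rational tensors $A_1,\dots,A_\ell$, including the volume fractions, to any prescribed accuracy. One chooses $H$ from Corollary 5.2 and lists the finitely many media on the $H$-grid. Each effective tensor is then enclosed between convergent primal and dual Galerkin bounds (cf. e.g. [26]). Such a list always approximates $\mathcal G$ from the inside, and the corollary supplies the matching outer bound. The algorithm is far too expensive for practical use.

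## 6 Conclusions and Outlook

Every measurable conductivity has a discrete counterpart, made of the same admissible materials, whose solution operator differs from the exact one by at most a negative power of $|\log h|$. For general sets of materials this is the correct type of rate, and in the example (1.4) adaptive meshes do not improve it. In this sense the a-priori knowledge discussed in [4] is not needed for an error estimate in the data space. An algebraic estimate, however, requires some restriction on the parameter or on the set of materials.

The exponents in our upper and lower bounds do not match, and we have not tried to optimize them. The lower bound uses anisotropic materials in dimension three. We do not know whether a logarithmic lower bound occurs in the plane, or for scalar conductivities with box constraints. Finally, Theorem 3.3 shows that a good discrete parameter exists, but not that an iterative method finds it. Convergence of SQP-type iterations under such weak assumptions remains a problem for future research.

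## References

[1] G.Allaire, *Shape Optimization by the Homogenization Method* (Springer, New York, 2002).

[2] I.Babuška, J.E.Osborn, *Can a finite element method perform arbitrarily badly?*, Math. Comp. **69** (2000), 443-462.

[3] M.Braverman, J.Schneider, *Information complexity is computable*, in: Proceedings of ICALP 2016. (An analogue of Corollary 5.2 for communication protocols, also obtained by bounding the number of steps needed for a given accuracy.)

[4] M.Burger, W.Mühlhuber, *Numerical approximation of an SQP-type method for parameter identification*, SIAM J. Numer. Anal. **40** (2002), 1775-1797.

[5] J.Casado-Díaz, C.Castro, M.Luna-Laynez, E.Zuazua, *Numerical approximation of a one-dimensional elliptic optimal design problem*, Multiscale Model. Simul. **9** (2011), 1181-1216.

[6] M.Chipot, *The appearance of microstructures in problems with incompatible wells and their numerical approach*, Numer. Math. **83** (1999), 325-352.

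[7] M.Desbrun, R.D.Donaldson, H.Owhadi, *Discrete geometric structures in homogenization and inverse homogenization with application to EIT*, Preprint (arXiv:0904.2601).

[8] D.Di Donato, L.Rondi, *Discretization and regularization for the reconstruction of inhomogeneities by scattering measurements*, Preprint (arXiv:2602.19970, 2026).

[9] R.S.Falk, *Error estimates for the numerical identification of a variable coefficient*, Math. Comp. **40** (1983), 537-546.

[10] I.Fonseca, S.Müller, *$\mathcal A$-quasiconvexity, lower semicontinuity, and Young measures*, SIAM J. Math. Anal. **30** (1999), 1355-1390.

[11] D.Gallistl, D.Peterseim, *Computation of quasi-local effective diffusion tensors and connections to the mathematical theory of homogenization*, Multiscale Model. Simul. **15** (2017), 1530-1552.

[12] A.Garroni, V.Nesi, *Rigidity and lack of rigidity for solenoidal matrix fields*, Proc. R. Soc. Lond. A **460** (2004), 1789-1806.

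[13] K.Gröger, *A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations*, Math. Ann. **283** (1989), 679-687.

[14] B.Jin, Z.Zhou, *Error analysis of finite element approximations of diffusion coefficient identification for elliptic and parabolic problems*, SIAM J. Numer. Anal. **59** (2021), 119-142.

[15] R.V.Kohn, G.Strang, *Optimal design and relaxation of variational problems I-III*, Comm. Pure Appl. Math. **39** (1986), 113-137, 139-182, 353-377.

[16] N.V.Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients*, Probab. Theory Related Fields **117** (2000), 1-16.

[17] N.G.Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa **17** (1963), 189-206.

[18] G.W.Milton, *The Theory of Composites* (Cambridge University Press, Cambridge, 2002).

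[19] S.Müller, *Rank-one convexity implies quasiconvexity on diagonal matrices*, Internat. Math. Res. Notices (1999), 1087-1095.

[20] M.Palombaro, V.P.Smyshlyaev, *Relaxation of three solenoidal wells and characterization of extremal three-phase H-measures*, Arch. Ration. Mech. Anal. **194** (2009), 775-822.

[21] B.Raiţă, A.Rüland, C.Tissot, *On scaling properties for two-state problems and for a singularly perturbed $T_3$ structure*, Acta Appl. Math. **184** (2023).

[22] U.Raitums, *On the local representation of G-closure*, Arch. Ration. Mech. Anal. **158** (2001), 213-234.

[23] A.Rüland, A.Tribuzio, *On the energy scaling behaviour of a singularly perturbed Tartar square*, Arch. Ration. Mech. Anal. **243** (2022), 401-431.

[24] K.Schulgasser, *Bounds on the conductivity of statistically isotropic polycrystals*, J. Phys. C **10** (1977), 407-417.

[25] L.Tartar, *Some remarks on separately convex functions*, in: *Microstructure and Phase Transition*, IMA Vol. Math. Appl. **54** (Springer, New York, 1993), 191-204.

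[26] J.Vondřejc, J.Zeman, I.Marek, *Guaranteed upper-lower bounds on homogenized properties by FFT-based Galerkin method*, Preprint (arXiv:1404.3614).
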